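# The Cost of Forecasting in Asynchronous Differentially-Private Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before spending their privacy budgets on a joint model, data owners want to know how much it could improve on the model they already have. We determine the privacy cost of finding this out without a trusted curator, for regularized smooth convex learning. The cost has a sharp threshold at the condition number $\kappa$. For every factor $C>\kappa$, the improvement can be forecast within the factor $C$ with an additive error that does not depend on any dimension. For $1<C<\kappa$, the optimal additive error is larger by a factor $m^2$ under pure differential privacy and $m$ under approximate differential privacy, up to logarithms. Here $m$ is the number of *outputs* of the model; the number $d$ of parameters plays no role. The lower bounds hold for arbitrary interaction, any number of owners, and unequal budgets of which none dominates. For general convex losses, where $m=d$, improving on the norm of the gradient as a forecast therefore costs as much privacy as training. For logistic regression, about a $1/d$ fraction of the pure-privacy training budget is enough. With a trusted curator there is no threshold.

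**Index Terms:** Machine learning; Differential privacy; Value of collaboration; Minimax lower bounds.

## 1 Introduction

Banks and hospitals that cannot pool their records can still train a common machine learning (ML) model by answering a learner's queries under differential privacy (DP). A privacy budget cannot be recovered once it is spent. The decision to collaborate, and any payment for doing so, must therefore rest on a forecast of the gain.

Farokhi, Wu, Smith, and Kaafar [1], following [2], make such forecasts a central aim. They observe that the natural benchmark, the best model on the pooled data, is unavailable unless the owners hand their records to a trusted party. In its place they offer a formula in the dataset sizes and privacy budgets. A formula of this kind addresses what is lost to noise. It cannot say how much there is to gain on the datasets at hand, or how far a particular trained model is from the best one.

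In this paper, we ask what it costs to measure that quantity privately. A reference model $\theta_0$ is public, and the learner must estimate the gap between its fitness and the optimal fitness. The gap is a single number, and a trusted curator can release it with an error independent of the dimension. One might hope that the owners can also obtain it far more cheaply than the $d$ parameters of a model.

We keep the honest-but-curious setting of [1]. Each owner talks only to the learner, one-on-one, and everything the learner sees must be DP for each owner's records. Privacy is information-theoretic.

We find the optimal error, up to logarithms, for every approximation factor $C>1$ other than the condition number $\kappa$. The squared norm of the gradient at $\theta_0$ determines the gap within a factor $\kappa$, and it is cheap to estimate. Our main result shows that this factor is exactly the limit of cheap forecasting. Any protocol that achieves a fixed smaller factor pays the price of training an $m$-parameter model, where $m$ is the number of outputs. Conversely, training a random proxy with about $m$ parameters achieves every factor above one.

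## 2 Related Work

*Private ML without a Trusted Curator*: Optimal rates for centralized private empirical risk minimization are due to Bassily, Smith, and Thakurta [3]. The multi-owner problem is studied in [1], [2]. Near-optimal rates under approximate DP are given by Lowy and Razaviyayn [4] and Gao et al. [5]. These results concern finding a good model. For that task, removing the curator *does not change the dependence on the dimension*.

*Assessing Data before Learning*: The closest work is by Haghifam, Patel, Blum, Fanti, and Ziani [6]. Two parties privately test whether some classifier fits the union of their data, or every classifier makes at least $t$ mistakes. The authors determine the optimal $t$ for thresholds and prove a lower bound for halfspaces that grows linearly with $d$. Those results concern *the counting loss and an additive gap*. For smooth regularized losses, we find that the relevant dimension is $m$ and that it matters only below the factor $\kappa$. Kong and Valiant [7] show, without privacy, that the quality of the best linear model can be estimated from fewer samples than are needed to learn it. Cryptographic assessment of a collaboration is studied in [8].

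*Limits of Multi-Party DP*: Private sums over $N$ parties have error of order $\sqrt N$ [9], [10]. McGregor et al. [11] separate two-party from centralized DP and relate pure DP to information cost; see also [12]. Our lower bound follows that route and draws on four further ideas:

- discrepancy bounds information cost [13];
- DP bounds the score of an output [14], and these bounds add over owners [15];
- logarithmic Sobolev inequalities convert Fisher information to mutual information [16];
- a convex function can encode exponentially many nearly orthogonal directions [17].

*Random Projections*: Projections have been used to train private linear models [18] and have been analysed through duality [19]. Our upper bound combines the dual view with matrix-product approximation in terms of stable rank [20] to preserve the gap *multiplicatively*.

## 3 Asynchronous Forecasting with DP

There are $N\ge2$ owners. Owner $i$ holds a dataset $\mathcal D_i$ of $n_i\geq 1$ records, and $n=\sum_i n_i$. A record is a pair $(X,y)$ with $X\in\mathbb R^{m\times d}$, $\|X\|\le1$, and $m\le d$. Vector norms are Euclidean, and matrix norms are spectral unless marked $F$. The model $\theta\in\mathbb R^d$ produces the output $X\theta\in\mathbb R^m$. Indexing all records by $j$, its fitness is
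$$
f(\theta)=\frac\sigma2\|\theta\|^2+\frac1n\sum_{j=1}^n\ell(X_j\theta,y_j),\qquad\sigma>0 .
$$
Logistic and Huber regression have $m=1$, and softmax regression has one output per class. Taking $m=d$ and $X=I$ gives general convex losses. For a public reference model $\theta_0$, the quantity to be forecast is
$$
G:=f(\theta_0)-\min_\theta f(\theta).
$$

A *protocol* is a finite sequence of exchanges between the learner and one owner at a time. The next owner and query may depend on past exchanges and fresh randomness, which covers the Poisson clocks of [1]. A response is any function of the past exchanges, the owner's dataset, and the owner's independent private coins. The *transcript* $\Pi$ is everything the learner sees, including its own coins.

**Definition 1 (Differential Privacy).** A protocol is *private* if, for each owner $i$, any two inputs $\mathcal D,\mathcal D'$ that differ in one record of that owner, and every event $E$,
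$$
\mathbb P_{\mathcal D}\{\Pi\in E\}\le e^{\epsilon_i}\,\mathbb P_{\mathcal D'}\{\Pi\in E\}+\delta .
$$

**Definition 2 (Forecast).** A function $\hat G$ of the transcript is a *$(C,\Delta)$-forecast* if, on every input, with probability at least $0.9$,
$$
G-\Delta\le\hat G\le CG+\Delta .
$$

Two assumptions are in force throughout.

**Assumption 1.** For every $y$, the function $\ell(\cdot,y)$ is convex, its gradient has norm at most $\Xi$, and its gradient is $\beta$-Lipschitz, where $\beta>0$.

**Assumption 2.** $0<\epsilon_i\le1$ for all $i$, and $0\le\delta\le n^{-3}$.

We write
$$
\kappa:=1+\frac\beta\sigma,\qquad H:=\sum_{i=1}^N\frac1{\epsilon_i^2},\qquad\Gamma^2:=\frac{\Xi^2H}{n^2}.
$$
Thus $\Gamma$ is the noise level of one privately averaged scalar. It is the combination of sizes and budgets that appears in [1].

Our algorithm trains a proxy with $k$ parameters. The learner publishes $\Phi\in\mathbb R^{k\times d}$ with independent $\mathcal N(0,1/k)$ entries. For $w\in\mathbb R^k$, define
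$$
\tilde\ell_j(w):=\ell(X_j\theta_0+X_j\Phi^\top w,y_j)-\ell(X_j\theta_0,y_j),
$$
$$
F(w):=\sigma\langle\Phi\theta_0,w\rangle+\frac\sigma2\|w\|^2+\frac1n\sum_j\tilde\ell_j(w).
$$
Let $\operatorname{clip}$ denote projection onto the ball of radius $2\Xi$. Owner $i$ sends at most $T+1$ responses and adds independent noise to each. Put $\varsigma_i=4\Xi(T+1)/\epsilon_i$. If $\delta=0$, the noise has density proportional to $e^{-\|u\|/\varsigma_i}$. If $\delta>0$, it is centered Gaussian with covariance $2\varsigma_i^2\log(2(T+1)/\delta)\,I$.

> **Algorithm 1.** Forecasting with a random proxy.
>
> **Require:** $k,T\in\mathbb N$, $\eta\in(0,1/8)$, and a choice of the short or full version.
>
> 1. Learner: publish $\Phi$ and set $w_0=0$.
> 2. For $t=0,\dots,T-1$:
>    - Each owner $i$, at its next contact: send $\sum_{j\in\mathcal D_i}\operatorname{clip}(\nabla\tilde\ell_j(w_t))$ plus noise.
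>    - Learner: set $\hat g_t=\sigma\Phi\theta_0+\sigma w_t+\frac1n(\text{sum of the responses})$.
>    - In the short version, stop and output $\hat G=\|\hat g_0\|^2/(2\sigma(1-\eta)^2)$.
>    - Learner: set $w_{t+1}=w_t-\hat g_t/(2\kappa\sigma)$.
> 3. Each owner $i$, at its next contact: send $\sum_{j\in\mathcal D_i}\operatorname{clip}(\tilde\ell_j(w_T)/\|w_T\|)$ plus noise, with $0/0=0$.
> 4. Learner: set $\hat F=\sigma\langle\Phi\theta_0,w_T\rangle+\frac\sigma2\|w_T\|^2+\frac{\|w_T\|}n(\text{sum of the responses})$, and output $\hat G=-\hat F/(1-4\eta)$.

A pass ends once every owner has been in contact, so no two owners need to be available together. With equal-rate Poisson clocks, a pass takes $O(N\log N)$ contacts in expectation.

**Theorem 1.** *Algorithm 1 is private.*

*Proof.* See Appendix A. ∎

## 4 Performance of Private Forecasts

Let $D(k):=k^2$ if $\delta=0$, and $D(k):=k\log(1/\delta)$ if $\delta>0$.

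**Theorem 2.** *Let $C>1$. There are parameters, with $T$ and the constant $c$ below depending only on $C$ and $\kappa$, for which the following hold.*

*(a) If $C>\kappa$, the short version of Algorithm 1 gives a $(C,\Delta)$-forecast with $\Delta=c\,D(\log n)\,\Gamma^2/\sigma$.*

*(b) The full version gives a $(C,\Delta)$-forecast with $\Delta=c\,D(m+\log n)\,\Gamma^2/\sigma$.*

*Proof.* See Appendix B. ∎

For the converse, let $\rho:=m$ if $\delta=0$, and $\rho:=\sqrt m$ if $\delta>0$.

**Assumption 3.** For all $i$, $n_i\epsilon_i\ge\rho$ and $\epsilon_i^{-2}\le H/2$.

The first condition says that each owner has enough data to release an informative $m$-dimensional average. The second says that no owner contributes most of the noise. It always holds for equal budgets.

**Theorem 3 (Main result).** *Let $1\le C<\kappa$. There are $c>0$ and $m_0$, depending only on $1/C-1/\kappa$, such that the following holds whenever $m\ge m_0$ and Assumption 3 is met. There is a single, publicly known loss satisfying Assumption 1 for which every private $(C,\Delta)$-forecast at $\theta_0=0$ has*
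$$
\Delta\ge c\,\frac{\rho^2\Gamma^2}{\sigma}.
$$
*This remains true if one owner may compute the forecast for itself, without publishing it, from the transcript and its own raw data.*

*Proof.* See Appendix C. ∎

The loss in the proof is flat along exponentially many codeword directions and has full curvature along a typical direction. A gradient near a codeword therefore yields almost $\kappa$ times the gap of a random gradient of the same length. We split the gradient between two groups of owners and hide both shares under a common mask. Telling the two cases apart then requires $\Omega(m)$ bits of information about the shares, which is more than privacy permits.

Two simpler bounds complete the picture.

**Theorem 4.** *(a) Suppose that $n_i\epsilon_i\ge1$ for all $i$. For every $m$, there is a linear loss for which every private $(C,\Delta)$-forecast, with any $C\ge1$, has $\Delta\ge c\,\Gamma^2/\sigma$. Here $c>0$ is absolute.*

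*(b) For every $C>1$, a trusted curator can release a private $(C,\Delta)$-forecast with $\Delta=O_C\big(\Xi^2/(\sigma n^2\min_i\epsilon_i^2)\big)$.*

*Proof.* See Appendix D. ∎

Fix $C$ and $\kappa$, and let Assumption 3 hold. Theorems 2–4 give the following optimal values of $\Delta$ without a curator, for the worst-case loss, up to powers of $\log n$ and $\log(1/\delta)$.

| Factor | $\delta=0$ | $\delta>0$ |
|---|---|---|
| $C>\kappa$ | $\Gamma^2/\sigma$ | $\Gamma^2/\sigma$ |
| $1<C<\kappa$ | $m^2\,\Gamma^2/\sigma$ | $m\,\Gamma^2/\sigma$ |

For $m<m_0$, the lower bound in the second row follows from Theorem 4(a). For $\delta=0$ and $m\ge\log n$, that row is tight up to constants. With equal budgets, removing the curator thus costs a factor of about $N$ above the threshold, and at least of order $N\rho^2$ below it.

## 5 Consequences for Collaboration

For fixed $\kappa$, noisy gradient descent on $f$ itself trains a model whose cost of privacy is $\tilde O(D(d)\Gamma^2/\sigma)$. This dependence on $d$ is necessary for training, even for linear losses and with a curator [3].

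### 5.1 Models with Few Outputs

Suppose that the owners run a pilot study with budgets $\phi\epsilon_i$. They want to learn whether the available gain $G$ is well above or well below this cost. The pilot replaces $\Gamma$ by $\Gamma/\phi$. By Theorem 2, up to logarithms, it suffices to take
$$
\phi\approx\frac md\quad(\delta=0),\qquad\qquad\phi\approx\sqrt{\frac md}\quad(\delta>0).
$$
For $C<\kappa$, these fractions are also necessary, provided that the pilot budgets meet Assumption 3.

The same small budget pays for an audit after training. If $\theta_0$ is the released model, then $G$ is its realized cost of privacy in the sense of [1]. For logistic or Huber regression, this audit needs no trusted party, and its error does not depend on the number of features.

### 5.2 General Convex Losses

When $m=d$, the saving disappears. Budgets that permit a $(C,\Delta)$-forecast with $C<\kappa$ for all losses also permit training to excess fitness $\tilde O(\Delta)$. If no bound on smoothness is imposed, the lower bound holds for every constant $C$, by taking $\kappa=2C$ in Theorem 3.

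The lower bound also covers the value of collaboration in [1], where the reference is one owner's solo model. Add to the construction in Appendix C an owner whose labels are all zero. Its solo model is $\theta_0=0$, and the proof is unchanged, with $H$ summed over the other owners.

## 6 Conclusions and Future Research

Without a curator, the privacy cost of forecasting the gain from collaboration jumps at the condition number. Below that factor, it equals the cost of training a model with as many parameters as the original has outputs, up to logarithms.

We have not optimized the dependence on $C$ and $\kappa$, and the case $C=\kappa$ is open. So are the regimes excluded by Assumption 3. The hard loss comes from a random code of exponential size, and it would be useful to know which familiar multi-output losses show the same barrier.

## Appendix A: Proof of Theorem 1

Fix $\Phi$ and the past exchanges. Replacing one record changes a clipped sum by at most $4\Xi$. If $\delta=0$, the triangle inequality for the noise density shows that the response is $\epsilon_i/(T+1)$-DP. If $\delta>0$, the response is $(\epsilon_i/(T+1),\delta/(T+1))$-DP by the Gaussian mechanism [21, Theorem A.1]. Given the past, the rest of the transcript does not depend on $\mathcal D_i$. Basic composition completes the proof. ∎

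## Appendix B: Proof of Theorem 2

We use the following form of Gaussian covariance concentration [22]. There is an absolute $c$ such that, if $\|A\|^2\le2$, $\|A\|_F^2\le r$, $u\ge1$, $\zeta\in(0,1)$, and $k\ge c(r+u)/\zeta^2$, then
$$
\mathbb P\{\|A^\top(\Phi^\top\Phi-I)A\|>\zeta\}\le e^{-u}.\tag{1}
$$

Let $g=\nabla f(\theta_0)$. Let $e_t$ be the total noise in pass $t$ divided by $n$, and put $E=\max_t\|e_t\|$. The noises are independent and centered. For $\delta=0$, owner $i$'s noise has second moment at most $k(k+1)\varsigma_i^2$. In both privacy regimes, Markov's inequality gives, with probability at least $0.95$,
$$
E^2\le c_T\,D(k)\,\Gamma^2,\tag{2}
$$
where $c_T$ depends only on $T$.

**Part (a).** Take $T=1$, and choose $\eta$ with $\kappa(1+\eta)^2/(1-\eta)^2\le C$. Since $f$ is $\sigma$-strongly convex and $\kappa\sigma$-smooth,
$$
G\le\frac{\|g\|^2}{2\sigma}\le\kappa G .
$$
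Apply (1) to the unit vectors along $g$ and along each $X_j^\top\nabla\ell(X_j\theta_0,y_j)$. With $k=O(\eta^{-2}\log n)$, all these squared norms are preserved within $1\pm\eta$ with probability at least $0.95$. Then nothing is clipped and $\hat g_0=\Phi g+e_0$. Hence
$$
(1-\eta)^2\|g\|^2-E^2/\eta\le\|\hat g_0\|^2\le(1+\eta)^2\|g\|^2+2E^2/\eta .
$$
Together with (2), this proves (a).

**Part (b).** Choose $\eta$ with $(1+4\eta)/(1-4\eta)\le C$. Put $\zeta=\eta/(3\kappa)$ and $T=\lceil\kappa\log(4\kappa/\eta)\rceil$. Define
$$
B=n^{-1/2}[X_1^\top\ \cdots\ X_n^\top],\qquad A=[\,g/\|g\|\ \ B\,].
$$
Then $\|B\|\le1$, $\|A\|^2\le2$, and $\|A\|_F^2\le m+1$. With $k=O(\zeta^{-2}(m+\log n))$, the norm in (1) is at most $\zeta$ for $A$ and for every $X_j^\top$, with probability at least $0.95$. We work on this event.

*The proxy preserves the gap.* Let
$$
\psi_j(u)=\ell(X_j\theta_0+u,y_j)-\ell(X_j\theta_0,y_j)-\langle\nabla\ell(X_j\theta_0,y_j),u\rangle .
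$$
Since $\psi_j(u)\le\beta\|u\|^2/2$, its conjugate satisfies $\psi_j^*(\alpha)\ge\|\alpha\|^2/(2\beta)$. We have
$$
F(w)=\langle\Phi g,w\rangle+\frac1n\sum_j\psi_j(X_j\Phi^\top w)+\frac\sigma2\|w\|^2 .
$$
For $\alpha_1,\dots,\alpha_n\in\mathbb R^m$, write $\bar\alpha=n^{-1/2}(\alpha_1,\dots,\alpha_n)$ and $z=g+B\bar\alpha$. Fenchel duality gives
$$
G_\Phi:=-\min F=\inf_\alpha J_\Phi(\alpha),\qquad J_\Phi(\alpha):=\frac1n\sum_j\psi_j^*(\alpha_j)+\frac{\|\Phi z\|^2}{2\sigma}.
$$
The same formula with $\Phi=I$ gives $G=\inf J_I$. Since $z=A(\|g\|,\bar\alpha)$ and $\|g\|\le\|z\|+\|\bar\alpha\|$, wherever $J_I$ is finite,
$$
|J_\Phi-J_I|\le\frac{\zeta(\|g\|^2+\|\bar\alpha\|^2)}{2\sigma}\le\frac{\zeta(2\|z\|^2+3\|\bar\alpha\|^2)}{2\sigma}\le3\kappa\zeta J_I .
$$
Therefore $|G_\Phi-G|\le\eta G$.

*The algorithm evaluates the proxy.* We have $\|X_j\Phi^\top\|^2\le2$. Thus nothing is clipped, and $F$ is $\sigma$-strongly convex and $2\kappa\sigma$-smooth. Its minimizer $w^*$ satisfies $\sigma\|w^*\|^2/2\le G_\Phi$, because $F(0)=0$. A noiseless gradient step contracts by $1-1/(2\kappa)$, so
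$$
\|w_T-w^*\|\le e^{-T/(2\kappa)}\|w^*\|+E/\sigma .
$$
It follows that
$$
0\le F(w_T)+G_\Phi\le\kappa\sigma\|w_T-w^*\|^2\le\eta G_\Phi+2\kappa E^2/\sigma,
$$
$$
|\hat F-F(w_T)|\le(2\|w^*\|+E/\sigma)E\le\eta G_\Phi+3E^2/(\eta\sigma).
$$
Hence $|\hat F+G|\le4\eta G+(2\kappa+3/\eta)E^2/\sigma$. Together with (2), this proves (b). ∎

## Appendix C: Proof of Theorem 3

Dividing $f$ by $\Xi$, we may assume that $\Xi=1$. Fix the constants
$$
\eta=\frac{1/C-1/\kappa}{100},\qquad\gamma=\frac{\eta^2}{160},\qquad q=\frac\gamma2,\qquad\Lambda^2=\frac1{4q},
$$
$$
b_0=\frac{\eta^2}{48\Lambda},\qquad c_0=\frac{\gamma\eta^5}{288\Lambda^2}.
$$
Throughout, $m$ is large in terms of $\eta$. The symbol $o(1)$ denotes a quantity that tends to zero with $m$, at a rate depending only on $\eta$.

### C.1 A Code with Small Fourier Discrepancy

Let $\mu_0=\mathcal N(0,I_m)$. Given codewords $s_1,\dots,s_M\in\mathbb R^m$, let $\mu_1$ be the uniform mixture of the laws $\mathcal N(s_j,\eta^2I_m)$. We use the same symbols for densities.

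**Lemma 1.** *For $M=\lceil e^{4\gamma m}\rceil$, there are codewords with $(1-\eta)m\le\|s_j\|^2\le(1+\eta)m$ for all $j$, and*
$$
\sup_{\omega\in\mathbb R^m}\left|\int e^{\mathrm i\langle\omega,v\rangle+q\|v\|^2/2}(\mu_1-\mu_0)(v)\,dv\right|\le e^{-\gamma m}.\tag{3}
$$

*Proof.* Draw the $s_j$ independently from $\mathcal N(0,(1-\eta^2)I)$, so that $\mathbb E\mu_1=\mu_0$. By the chi-square tail bound, the norm condition fails with probability at most $2Me^{-\eta^2m/32}=o(1)$.

Put $\vartheta=1-q\eta^2$. For $V\sim\mathcal N(s_j,\eta^2I)$, completing the square gives
$$
\mathbb E\big[e^{\mathrm i\langle\omega,V\rangle+q\|V\|^2/2}\,\big|\,s_j\big]=w_j\,e^{\mathrm i\langle\omega,s_j\rangle/\vartheta}\,e^{-\eta^2\|\omega\|^2/(2\vartheta)},
$$
where $w_j=\mathbb E[e^{q\|V\|^2/2}\mid s_j]$. By Jensen's inequality, $\mathbb Ew_j^4\le(1-4q)^{-m/2}\le e^{4qm}$. The supremum in (3) over $\|\omega\|>\sqrt m/\eta$ therefore has expectation at most $2e^{qm-m/2}$.

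Let $R=2\sqrt m/\eta$. The supremum over the remaining frequencies is at most
$$
Y:=\sup_{\|\omega\|\le R}\Big|\frac1M\sum_jw_je^{\mathrm i\langle\omega,s_j\rangle}-\mathbb E\,w_1e^{\mathrm i\langle\omega,s_1\rangle}\Big| .
$$
Symmetrize with random signs, and write $e^{\mathrm ix}=1+(\cos x-1)+\mathrm i\sin x$. The contraction principle [23, Theorem 4.12] says that applying $1$-Lipschitz maps that vanish at zero, coordinate by coordinate, at most doubles the expected supremum of the modulus of a Rademacher sum. Apply it to $x\mapsto w_j(\cos(x/w_j)-1)$ and $x\mapsto w_j\sin(x/w_j)$ at $x=\langle\omega,w_js_j\rangle$. This gives
$$
\mathbb EY\le2\sqrt{\frac{\mathbb Ew_1^2}M}+8R\sqrt{\frac{\mathbb E\,w_1^2\|s_1\|^2}M}\le\frac{40m}\eta e^{(q-2\gamma)m}.
$$
Both expectations are $o(1)e^{-\gamma m}$. By Markov's inequality, suitable codewords exist. ∎

Fix such codewords. Under hypothesis $\iota\in\{0,1\}$, draw $V\sim\mu_\iota$ and an independent mask $W\sim\nu:=\mathcal N(0,\Lambda^2I_m)$. Define the shares
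$$
U_+=W+V/2,\qquad U_-=W-V/2 .
$$
Write $\mathbb E_\iota$ for expectation under hypothesis $\iota$.

### C.2 Distinguishing Requires Information

The next lemma is a variant of the principle in [13], with a direct proof.

**Lemma 2.** *Suppose that, for all $(u,u')$, the law of $\Pi$ given $(U_+,U_-)=(u,u')$ has a density of the form $A_\pi(u)B_\pi(u')>0$ with respect to a fixed measure. Let $P_\iota$ be the law of $\Pi$ under hypothesis $\iota$. Let $\mathcal I$ be the mutual information between $(U_+,U_-)$ and $\Pi$ under hypothesis $0$. Then*
$$
\operatorname{TV}(P_0,P_1)\le\frac{\mathcal I+1}{\gamma m}+e^{-\gamma m/2}.
$$

*Proof.* The density of $(U_+,U_-)$ at $(u,u')$ is
$$
\nu\Big(\frac{u+u'}2\Big)\mu_\iota(u-u')=\sqrt{\nu(u)\nu(u')}\;e^{q\|u-u'\|^2/2}\mu_\iota(u-u').
$$
By (3) and Plancherel's theorem, convolution with $e^{q\|\cdot\|^2/2}(\mu_1-\mu_0)$ has norm at most $e^{-\gamma m}$ on $L^2(\mathbb R^m)$. Thus, for all complex $\varphi,\chi\in L^2(\nu)$,
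$$
\big|(\mathbb E_1-\mathbb E_0)\,\varphi(U_+)\chi(U_-)\big|\le e^{-\gamma m}\|\varphi\|_{L^2(\nu)}\|\chi\|_{L^2(\nu)}.\tag{4}
$$

Let $p_\iota$ be the density of $P_\iota$. Put $\bar p(\pi)=\int A_\pi\,d\nu\int B_\pi\,d\nu$. This is also a probability density, namely that of $\Pi$ when the shares are drawn independently from $\nu$.

Fix $\pi$, and let $r=A_\pi(U_+)B_\pi(U_-)/p_0(\pi)$ and $L=e^{\gamma m}$. A Cauchy variable $Z$ of scale $1/2$ has $\mathbb E e^{\mathrm ixZ}=e^{-|x|/2}$. Hence
$$
\min(r,L)=\sqrt{rL}\;\mathbb E_Z\,(r/L)^{\mathrm iZ}.
$$
For each value of $Z$, apply (4) with $\varphi=A_\pi^{1/2+\mathrm iZ}$ and $\chi=B_\pi^{1/2+\mathrm iZ}$. Averaging over $Z$ gives
$$
|(\mathbb E_1-\mathbb E_0)\min(r,L)|\le e^{-\gamma m/2}\sqrt{\bar p(\pi)/p_0(\pi)} .
$$
Since $\mathbb E_0r=1$ and $p_1\ge p_0\,\mathbb E_1\min(r,L)$, we obtain
$$
(p_0-p_1)_+\le p_0\,\mathbb E_0[r\mathbf 1\{r>L\}]+e^{-\gamma m/2}\sqrt{p_0\bar p}.
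$$

Now integrate over $\pi$. By Cauchy–Schwarz, the last term contributes at most $e^{-\gamma m/2}$. The first term gives the probability that $r>L$ under the joint law of the shares and $\Pi$ under hypothesis $0$. Under that law, $\log r$ has mean $\mathcal I$. Its negative part has mean at most $\sup_{x>0}x\log(1/x)<1$. Markov's inequality bounds this probability by $(\mathcal I+1)/(\gamma m)$. ∎

### C.3 The Datasets

Since no term of $H$ exceeds $H/2$, a greedy partition splits the owners into groups $\mathcal N_+$ and $\mathcal N_-$ with
$$
H_\pm:=\sum_{i\in\mathcal N_\pm}\epsilon_i^{-2}\ge H/4 .
$$
Define
$$
K_i=\Big\lceil\frac{c_0\rho}{\epsilon_i}\Big\rceil,\qquad b=\frac{b_0}{\sqrt m},\qquad a=\frac{b\,c_0\rho\sqrt H}{\eta^2}.
$$
For large $m$ we have $c_0\rho\ge1$, so $K_i\le2c_0\rho/\epsilon_i\le n_i$. For $i\in\mathcal N_\pm$, let
$$
x_i=\pm\frac{a}{\epsilon_i^2H_\pm}U_\pm,\qquad\text{so that}\qquad\sum_ix_i=aV .
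$$

Every record has $X=[I_m\ 0]$ and a label in the ball of radius $1/2$ in $\mathbb R^m$. Let $\mathsf P$ be the projection onto that ball. The first $K_i$ labels of owner $i$ are
$$
y_{ij}=\mathsf P(x_i/K_i+b\,\xi_{ij}),\tag{5}
$$
and its other labels are zero. The $\xi_{ij}$ are standard Gaussian vectors, independent of $(V,W)$ and independent across owners. If $\delta>0$, they are also independent across $j$. If $\delta=0$, owner $i$ uses the same vector $\xi_{i1}$ for all $j$.

**Lemma 3.** *Under either hypothesis, with probability at least $1-16\eta^2-o(1)$, the labels sum to $aV'$ with $\|V'-V\|\le\eta\sqrt m$.*

*Proof.* With probability $1-o(1)$, both shares have norm at most $3\Lambda\sqrt m$. Condition on such shares. Then
$$
\frac{\|x_i\|}{K_i}\le\frac{12\Lambda b_0}{\eta^2\epsilon_i\sqrt H}\le\frac14 .
$$
The map $\mathsf Q(u)=u-\mathsf P(u)$ is odd, is $1$-Lipschitz, and vanishes on the ball. For $\|u\|\le1/4$,
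$$
\|\mathbb E\,\mathsf Q(u+b\xi)\|=\|\mathbb E[\mathsf Q(u+b\xi)-\mathsf Q(b\xi)]\|\le\|u\|\,\mathbb P\{\|b\xi\|>1/4\}\le16b_0^2\|u\| .
$$
The mean of the sum of the labels therefore differs from $aV$ by at most
$$
16b_0^2\sum_i\|x_i\|\le96\,b_0^2\Lambda a\sqrt m\le\eta a\sqrt m/2 .
$$
Each label has total variance at most $b_0^2$, and the owners are independent given the shares. The sum thus has total variance at most $b_0^2\sum_iK_i^2\le4\eta^4a^2m$. Chebyshev's inequality completes the proof. ∎

### C.4 Privacy Limits the Information

**Lemma 4.** *Let $\xi\sim\mathcal N(0,I_m)$. Suppose that the laws of $\Pi$ given any two values of $\xi$ satisfy the $(\epsilon,\delta)$-DP inequality. Put $t^2=\mathbb E\|\mathbb E[\xi\mid\Pi]\|^2$.*

*(a) If $\delta=0$, then $t^2\le2\epsilon$.*

*(b) If $\epsilon\le1$ and $\delta(m+\log(1/\delta))\le\epsilon^2$, then $t\le6\epsilon$.*

*Proof.* Write $\hat\xi=\mathbb E[\xi\mid\Pi]$.

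(a) The posterior has density at most $e^\epsilon$ with respect to the prior. Jensen's inequality gives $e^{\langle u,\hat\xi\rangle}\le e^{\epsilon+\|u\|^2/2}$ for all $u$. Take $u=\hat\xi$.

(b) Let $P$ be the joint law of $(\xi,\Pi)$, and let $Q$ be the product of its marginals. Put $Y=\langle\hat\xi,\xi\rangle$. Then $\mathbb E_PY=t^2$ and $\mathbb E_QY_+=\mathbb E_QY_-\le t/2$.

The measures $R=(P-e^\epsilon Q)_+\le P$ and $R'=(Q-e^\epsilon P)_+\le Q$ each have mass at most $\delta$. Let $p$ be the mass of $R$. Since $\mathbb Ee^{\|\xi\|^2/4}=2^{m/2}$, Jensen's inequality gives
$$
\int\|\xi\|^2\,dR\le4p\,(m+\log(1/p))\le4\epsilon^2,
$$
because the middle expression is increasing on $(0,1]$. By Cauchy–Schwarz, $\int|Y|\,dR\le2\epsilon t$, and the same holds for $R'$. Hence
$$
t^2\le e^\epsilon\,\mathbb E_QY_+-e^{-\epsilon}\,\mathbb E_QY_-+4\epsilon t\le(\sinh\epsilon+4\epsilon)\,t\le6\epsilon t .\qquad∎
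$$

We also need the standard *product property* of protocols. If the owners' local variables and coins are independent, they remain independent given the transcript. This follows by induction over the transcript. Each new item is either independent of all local variables given the past, or a function of the past and one owner's variables. Conditioning on it changes at most one factor.

**Lemma 5.** *The transcript of any private protocol on the datasets (5) satisfies the hypothesis of Lemma 2, with $\mathcal I\le\eta\gamma m$.*

*Proof.* First regard $x=(x_1,\dots,x_N)$ in (5) as a free parameter. Let $J_i$ be the number of independent noise vectors of owner $i$, so $J_i=K_i$ if $\delta>0$ and $J_i=1$ if $\delta=0$.

Changing $x_i$ shifts owner $i$'s Gaussian vectors before projection. Let $L_i(x_i)$ be their likelihood ratio with respect to $x_i=0$. By the product property, the density of the transcript with respect to its law at $x=0$ is
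$$
p(\pi\mid x)=\prod_i\mathbb E_{x=0}[L_i(x_i)\mid\Pi=\pi].
$$
Each factor is a Gaussian function times an everywhere finite Laplace transform, so it is positive and smooth for almost every $\pi$. Grouping the factors by $\mathcal N_\pm$ gives the form required in Lemma 2.

Differentiation gives the scores
$$
S_i:=\nabla_{x_i}\log p(\Pi\mid x)=\frac1{K_ib}\sum_{j\le J_i}\mathbb E_x[\xi_{ij}\mid\Pi].
$$
We bound them at each fixed $x$.

- If $\delta>0$, then $\xi_{ij}$ affects one record. Assumptions 2 and 3 give, for $m\ge3$,
$$
\delta(m+\log(1/\delta))\le\frac{m+3\log n}{n^3}\le\frac m{n^2}\le\epsilon_i^2 .
$$
Lemma 4(b) and the triangle inequality in $L^2$ yield $\mathbb E_x\|S_i\|^2\le36\epsilon_i^2/b^2$.
- If $\delta=0$, then $\xi_{i1}$ affects $K_i$ records. Group privacy and Lemma 4(a) yield $\mathbb E_x\|S_i\|^2\le2\epsilon_i/(K_ib^2)\le2\epsilon_i^2/(c_0mb^2)$.

In both cases,
$$
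\mathbb E_x\|S_i\|^2\le\frac{36\,m\,\epsilon_i^2}{c_0\rho^2b^2}.
$$
Scores of different owners are orthogonal. Indeed, for $i\ne i'$, the product property gives
$$
\mathbb E_x\big\langle\mathbb E_x[\xi_{ij}\mid\Pi],\,\mathbb E_x[\xi_{i'j'}\mid\Pi]\big\rangle=\mathbb E_x\langle\xi_{ij},\xi_{i'j'}\rangle=0 .
$$
By the chain rule, at every value of the shares,
$$
\mathbb E\|\nabla_{U_\pm}\log p\|^2=\sum_{i\in\mathcal N_\pm}\frac{a^2\,\mathbb E_x\|S_i\|^2}{\epsilon_i^4H_\pm^2}\le\frac{36\,m\,a^2}{c_0\rho^2b^2H_\pm}\le\frac{144\,c_0m}{\eta^4}.
$$

The logarithmic Sobolev inequality [24] states that, for a Gaussian measure with covariance $\Sigma$ and a smooth positive integrable function $p$,
$$
\mathbb E[p\log p]-\mathbb Ep\,\log\mathbb Ep\le\tfrac12\|\Sigma\|\;\mathbb E\big[p\,\|\nabla\log p\|^2\big].
$$
Under hypothesis $0$, the pair $(U_+,U_-)$ is Gaussian with $\|\Sigma\|=2\Lambda^2$. Apply the inequality to $p(\pi\mid\cdot)$ and integrate over $\pi$. This gives
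$$
\mathcal I\le\frac{288\,\Lambda^2c_0m}{\eta^4}=\eta\gamma m.\qquad∎
$$

Lemmas 2 and 5 show that every private protocol satisfies
$$
\operatorname{TV}(P_0,P_1)\le\eta+o(1).\tag{6}
$$

### C.5 The Loss

Put $\alpha=a/n$. Let $\mathcal P$ be the convex hull of $0$ and the points $\alpha s_j/\sigma$. Define
$$
h(u)=\max_{\|p\|\le1/2}\Big\{\langle p,u\rangle-\frac{\|p\|^2}{2\beta}-\max_{z\in\mathcal P}\langle p,z\rangle\Big\},\qquad\ell(u,y)=h(u)-\langle y,u\rangle .
$$
The function $h$ is the conjugate of a $1/\beta$-strongly convex function whose domain is the ball of radius $1/2$. It is therefore convex, $\beta$-smooth, and $1/2$-Lipschitz. It also vanishes on $\mathcal P$. Since $\|y\|\le1/2$, Assumption 1 holds. The loss does not depend on the protocol.

Let $\bar y$ be the average label. At $\theta_0=0$,
$$
G=\max_{u\in\mathbb R^m}\Big\{\langle\bar y,u\rangle-\frac\sigma2\|u\|^2-h(u)\Big\}.
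$$
On the event of Lemma 3, $\bar y=\alpha V'$ with $\|V'-V\|\le\eta\sqrt m$. Set
$$
\tau:=\frac{\alpha^2m}{2\sigma}=\frac{b_0^2c_0^2}{2\eta^4}\cdot\frac{\rho^2\Gamma^2}\sigma .
$$

*Hypothesis 1.* With probability $1-o(1)$, the vector $V$ is within $2\eta\sqrt m$ of a codeword $s$. Then $\|V'-s\|\le3\eta\sqrt m$. Choosing $u=\alpha s/\sigma$ gives
$$
G\ge\frac{\alpha^2}\sigma\Big(\frac{\|s\|^2}2-\|s\|\,\|V'-s\|\Big)\ge(1-8\eta)\tau.\tag{7}
$$

*Hypothesis 0.* With probability $1-o(1)$, we have $\|V\|\le(1+\eta)\sqrt m$ and $\max_j\langle s_j,V\rangle\le\eta m$. The latter fails with probability at most $Me^{-\eta^2m/4}$. Then $\|V'\|^2\le(1+5\eta)m$ and $\max_j\langle s_j,V'\rangle\le5\eta m/2$.

Bound $h$ from below by choosing $p=(1-1/\kappa)\bar y$, which is allowed because $\|\bar y\|\le1/2$. Maximizing over $u$ gives
$$
G\le\frac{\|\bar y-p\|^2}{2\sigma}+\frac{\|p\|^2}{2\beta}+\max_{z\in\mathcal P}\langle p,z\rangle
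\le\frac{\|\bar y\|^2}{2\sigma\kappa}+\max_{z\in\mathcal P}\langle\bar y,z\rangle\le\Big(\frac1\kappa+10\eta\Big)\tau.\tag{8}
$$

### C.6 Conclusion of the Proof

For large $m$, each of (7) and (8) holds with probability at least $1-\eta$ under its hypothesis. A $(C,\Delta)$-forecast therefore satisfies
$$
P_1\{\hat G\ge(1-8\eta)\tau-\Delta\}\ge0.9-\eta,
$$
$$
P_0\{\hat G\le C(1/\kappa+10\eta)\tau+\Delta\}\ge0.9-\eta .
$$
Since $\eta\le1/100$, inequality (6) shows that these two events cannot be disjoint. Hence
$$
2\Delta\ge\Big(1-\frac C\kappa-18C\eta\Big)\tau=82\,C\eta\tau\ge82\,\eta\tau,
$$
which is the claimed bound.

Finally, suppose that an owner computes $\hat G$ for itself. Append to the transcript one unprotected bit from that owner, saying whether $\hat G\ge(1-8\eta)\tau-\Delta$. The factorization in Lemma 5 did not use privacy, and the bit increases $\mathcal I$ by at most $\log2$. Thus (6) holds for the extended transcript, and the same conclusion follows. ∎

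## Appendix D: Proof of Theorem 4

**Part (a).** This adapts the summation bounds of [9], [10] to unequal budgets. Take $\Xi=1$, $X=[I_m\ 0]$, $\theta_0=0$, and $\ell(u,y)=-yu_1$ with $y\in\{0,1\}$. If $Z$ labels equal one, then $G=Z^2/(2\sigma n^2)$. The event $\{\hat G>\Delta\}$ has probability at most $0.1$ when $Z=0$. It has probability at least $0.9$ when $Z^2>4\sigma n^2\Delta$.

Let $K_i=\lfloor1/\epsilon_i\rfloor$ and $Q^2=\sum_iK_i^2\ge H/4$. Starting from all-zero labels, *activating* owner $i$ sets $K_i$ of its labels to one. By group privacy, this change satisfies the $(1,\delta_i)$-DP inequality with $\delta_i=eK_i\delta\le e/8$. Moreover, $\sum_i\delta_i\le1$.

Since $0.1e+e/8<0.9$, we must have $4\sigma n^2\Delta\ge\max_iK_i^2$. This proves the claim if $\max_iK_i\ge Q/200$.

Otherwise, activate each owner $i$ independently with probability $p_i=K_i/(4Q)\le1/800$. Then $\mathbb EZ=Q/4$ and $\operatorname{Var}Z\le Q^2/800$, so $Z\ge Q/8$ with probability at least $0.92$.

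Let $P_1$ be the resulting law of the transcript, and let $P_0$ be its law on all-zero labels. By the product property, the likelihood ratio of $P_1$ to $P_0$ is, $P_0$-almost surely,
$$
\prod_i\big(1+p_i(r_i-1)\big),
$$
where $r_i$ is the likelihood ratio for activating owner $i$ alone. Privacy gives $\mathbb E_0\min(r_i,e)\ge1-\delta_i$. Replace $r_i$ by $\min(r_i,e)$, and use $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$. We get
$$
\operatorname{KL}(P_0\,\|\,P_1)\le\sum_i(p_i\delta_i+3p_i^2)\le\frac1{800}+\frac3{16}<0.2 .
$$
By Pinsker's inequality, $\operatorname{TV}(P_0,P_1)<0.32$. If $Q^2/64>4\sigma n^2\Delta$, the event $\{\hat G>\Delta\}$ would separate the two laws by at least $0.9\cdot0.92-0.1>0.7$. Hence $\Delta\ge Q^2/(256\sigma n^2)$.

**Part (b).** Let $G$ and $G'$ be the gaps on neighbouring inputs, and let $\theta'$ minimize the second fitness. The two fitness functions differ by a $2\Xi/n$-Lipschitz function, and $\sigma\|\theta'-\theta_0\|^2/2\le G'$. Thus
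$$
G'-G\le\frac{2\Xi}n\|\theta'-\theta_0\|\le\lambda\sqrt{G'},\qquad\lambda:=\frac{2\sqrt2\,\Xi}{n\sqrt\sigma}.
$$
By symmetry, $|\sqrt{G'}-\sqrt G|\le\lambda$.

The curator releases $\hat G=(\sqrt G+Y)^2/(1-\eta)$, where $Y$ is Laplace with scale $\lambda/\min_i\epsilon_i$ and $\eta=(C-1)/(C+1)$. This release is private, and
$$
(1-\eta)G-Y^2/\eta\le(\sqrt G+Y)^2\le(1+\eta)G+2Y^2/\eta .
$$
With probability at least $0.9$, we have $|Y|\le3\lambda/\min_i\epsilon_i$, which proves the claim. ∎
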